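# SHARP COMPLEXITY BOUNDS FOR A LINE SEARCH MULTIGRID METHOD IN NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of finest level iterations of the line search multigrid method of Wen and Goldfarb. For a nonconvex problem with $m$ coarse levels, the existing analysis gives $O(\epsilon^{-2^{m+1}})$ iterations to bring the gradient norm down to $\epsilon$. Assuming Lipschitz gradients, gradient-related direct search directions, and terminating line searches, we reduce the exponent to 2. With at most $K$ iterations per visit to a coarse level, the bound is $O(K^{e}\epsilon^{-2})$, where $e=2m-2-(j-1)2^{j+1-m}$ and $j<m$ is the finest level that uses presmoothing ($j=0$ if none does). The hidden constant is at most exponential in $m$. The exponent $e$ is attained on nested discretizations of a single functional when the method uses steepest descent directions, backtracking from the unit step by a factor of at most $1/2$, and small coarse tolerances, and its proximity and small-step tests are inactive. For a fixed positive proximity parameter, we instead obtain a bound whose leading term is independent of $m$ and $K$. We also show that a new range of one parameter guarantees that every line search terminates.

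**Key words.** nonconvex optimization, multigrid/multilevel method, line search, smoothing, worst-case complexity

**AMS subject classifications.** 65K05, 65N55, 90C26, 90C60

## 1. Introduction.

A minimization problem
$$\min_{\mathbf x\in\mathcal V}\ \mathcal F(\mathbf x)\tag{1.1}$$
over a function space can be discretized on nested subspaces $\mathcal V_0\subset\cdots\subset\mathcal V_m$. Multigrid optimization methods use the inexpensive coarse problems to generate steps for the finest one. In the framework of Nash [9], each coarse objective is shifted by a linear term so that its gradient agrees with the restricted fine gradient. Convergence can be secured by compulsory "smoothing" steps of a single-level method [3], but such an argument says little about the coarse steps themselves.

Several methods dispense with smoothing. Complexity bounds of order $\epsilon^{-2}$ for nonconvex problems are known for multilevel trust region methods [2, 7], regularization methods [4, 11], and objective-function-free methods [6]. These control the coarse step by a trust region or a penalty. For line search methods, rates are available under strong convexity [8, 12, 13]. The closest result for nonconvex problems is due to Wen and Goldfarb [13], whose additional line search condition makes every coarse correction a descent direction. The decrease that they guarantee is proportional to a power of the gradient norm that can be as large as $2^{m+1}$ [13, Lemma 3.16 and (3.31)]. Summing it gives $O(\epsilon^{-2^{m+1}})$ iterations. They assess the effect of smoothing on different levels only experimentally.

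In this paper, we ask how much a search direction can really deteriorate as it passes through a hierarchy of line searches, and how much a smoothing step on a given level restores. Let $K_\ell$ be the cap on the number of iterations per visit to level $\ell<m$. Let $j<m$ be the finest level with presmoothing, where level 0 always counts as smoothed. The answer is expressed by
$$W_\ell=K_0K_1\cdots K_{\ell-1},\qquad \Gamma_m=W_m\sqrt{W_{m-1}\sqrt{\cdots\sqrt{W_{j+1}}}}\ .\tag{1.2}$$
Suppose that the gradients are Lipschitz continuous and the direct search directions are gradient related. Theorem 3.4 shows that the method completes at most
$$C^m\Delta\,\min\{\Gamma_m\epsilon^{-2},\ \epsilon_*^{-2}\}\tag{1.3}$$
iterations on the finest level. Here $\Delta$ is the initial optimality gap, $\epsilon_*$ is the smallest gradient tolerance on any level, and $C$ is independent of $m$ and the caps.

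Theorem 4.4 gives the matching lower bound $C^{-m}\Gamma_m\Delta\epsilon^{-2}$ for all caps $K_\ell\ge2$ and every set of smoothed coarse levels. It concerns steepest descent directions, backtracking from the unit step by a factor of at most $1/2$, and small coarse tolerances. It also requires that two safeguards be inactive, namely the proximity test and the small-step test, neither of which enters the analysis in [13]. In this regime only the finest smoothed level matters, up to factors $C^m$. We know of no earlier lower bound that determines how the complexity of a nonconvex multilevel method depends on its iteration caps or on the placement of its smoothing steps.

The proximity test turns out to be more than a device for saving time. When its parameter is fixed and positive, the leading term of the bound is just twice that of the single-level method (Theorem 3.7).

Section 2 states the method and examines its line search. Upper bounds are proved in section 3 and the lower bound in section 4. Section 5 discusses the scope of the results.

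Our notation is as follows. Levels are numbered from $0$ (coarsest) to $m\ge1$ (finest). Norms are Euclidean, inequalities between vectors are componentwise, and $t_+=\max\{t,0\}$. For an iteration on a function $\psi$ at a point $x$, with gradient $g$, direction $d$, and step size $\alpha$, we write
$$p=-g^\top d,\qquad s=\alpha\|d\|,\qquad \delta=\psi(x)-\psi(x+\alpha d).$$

## 2. The line search multigrid method.

**2.1. The framework.** Level $\ell$ carries an objective $f_\ell:\mathbb R^{n_\ell}\to\mathbb R$. The prolongation from level $\ell-1$ to level $\ell$ is $P_\ell$, and the restriction is $R_\ell=P_\ell^\top$. The parameters are the caps $K_\ell\ge1$, tolerances $\epsilon_\ell\ge0$ with $\epsilon_m=\epsilon$, numbers $\kappa\in(0,1)$ and $\epsilon_x,\xi\in[0,1)$, and an integer $K_d\ge1$. We also fix a set $\mathcal S\subseteq\{0,\dots,m-1\}$ of smoothed levels with $0\in\mathcal S$, and we put $j=\max\mathcal S$.

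**Algorithm 1.** $MLS(\ell,x_0,g_0)$.

Set $\psi(x)=f_\ell(x)-(\nabla f_\ell(x_0)-g_0)^\top x$ and write $g_k=\nabla\psi(x_k)$. For $k=0,1,\dots$, do the following.

- *Step 1.* If $\|g_k\|\le\epsilon_\ell$, or if $\ell<m$ and $k=K_\ell$, return $x_k$.
- *Step 2.* Compute a *direct* direction $d_k$ on level $\ell$ if one of the following holds:
  - (a) $\ell=0$;
  - (b) $\|R_\ell g_k\|<\max\{\kappa\|g_k\|,\epsilon_\ell\}$ or $\|R_\ell g_k\|\le\epsilon_{\ell-1}$;
  - (c) (*presmoothing*) $\ell\in\mathcal S$, and either $k=0$ or iteration $k-1$ was recursive;
  - (d) (*proximity test*) the latest recursive iteration of this call started at a point $\tilde x$ with $\|x_k-\tilde x\|<\epsilon_x\|\tilde x\|$, and fewer than $K_d$ direct steps have followed it.

  Otherwise compute the *recursive* direction $d_k=P_\ell\big(MLS(\ell-1,R_\ell x_k,R_\ell g_k)-R_\ell x_k\big)$.
- *Step 3.* Find $\alpha_k$ by the line search of section 2.2 and set $x_{k+1}=x_k+\alpha_kd_k$.
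- *Step 4* (*small-step test*). If $\ell<m$ and $\alpha_k\le\xi$, return $x_{k+1}$.

The method is started by $MLS(m,x_0,\nabla f_m(x_0))$. For $\mathcal S=\{0\}$ and equal caps, this is Algorithm 1 of [13]. The last clause of (b) only excludes null directions, and it is redundant when $\epsilon_{\ell-1}<\epsilon_\ell$. Rule (c) places one smoothing step before each recursive step on the chosen levels.

*Assumption 2.1.* Each $\nabla f_\ell$ is $L$-Lipschitz on $\mathbb R^{n_\ell}$, $\|P_\ell\|\le\varpi$, and $f_m(x_0)-\inf f_m\le\Delta<\infty$. There are $\beta,\eta>0$ such that every direct direction satisfies
$$\|d\|\le\beta\|g\|,\qquad p\ge\eta\|g\|^2.\tag{2.1}$$

Inequalities (2.1) are Condition 2.4 of [13]. In contrast to [13], we take the Lipschitz constant to be global, but we need neither bounded level sets nor coarse models that are bounded from below.

**2.2. The line search procedure.** Fix $\alpha_\rho>0$, $\tau\in(0,1)$, $\rho_1\in(0,\frac12)$, and $\rho_2\ge1-\rho_1$. The step size is the first of $\alpha_\rho,\tau\alpha_\rho,\tau^2\alpha_\rho,\dots$ that satisfies the Armijo condition
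$$\delta\ge\rho_1\alpha p\tag{2.2}$$
and, if $\ell<m$, the condition of Wen and Goldfarb,
$$\psi(x_k+\alpha d_k)>\psi(x_0)+\rho_2\,g_0^\top(x_k+\alpha d_k-x_0).\tag{2.3}$$

The nonconvex analysis in [13] takes $\rho_2<1$. Backtracking can then fail to terminate, even though acceptable step sizes exist. For example, if $\nabla^2\psi=\mu I$, $k=0$, and $d_0=-g_0$, then (2.3) reads $\alpha\mu>2(1-\rho_2)$. Every trial is rejected when $\mu>0$ is small. We therefore also admit $\rho_2>1$, which removes this difficulty. In sections 2 and 3 we assume only that $\rho_2\neq1$, and all estimates refer to iterations that are completed.

For a recursive iteration on level $\ell$, we use the subscript $i$ for the iterations of the call that it makes on level $\ell-1$. By rule (b), this call makes at least one iteration. Put
$$G=\|g_0\|\ge\kappa\|g\|,\qquad D=\sum_i\delta_i,\qquad\Lambda=\sum_is_i .$$
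Since $g_0=R_\ell g$, condition (2.3) at the returned point and the triangle inequality give
$$D<\rho_2\,p,\qquad\|d\|\le\varpi\Lambda.\tag{2.4}$$
The first inequality is Lemma 2.6 of [13], and it does not require $\rho_2\le1$. By induction on the level, all directions are descent directions.

We call an iteration *leading* if it is on the finest level or is the first of its call.

LEMMA 2.2. *Suppose Assumption 2.1 holds, and let $c_0=2\tau\min\{1-\rho_1,|1-\rho_2|\}/L$. Every leading iteration satisfies*
$$\delta\ge\rho_1\min\{\alpha_\rho p,\ c_0p^2/\|d\|^2\}.\tag{2.5}$$
*If it is also direct, then*
$$\delta\ge c_{\mathcal D}\|g\|^2,\qquad c_{\mathcal D}=\rho_1\eta\min\{\alpha_\rho,\ c_0\eta/\beta^2\}.\tag{2.6}$$
*If $\rho_2>1$, every line search of Algorithm 1 terminates.*

*Proof.* 1. As in [13, Theorem 3.3 and Lemma 3.15], we use the estimate $|\delta-\alpha p|\le L\alpha^2\|d\|^2/2$ for each trial step. Put $\hat\alpha=2p/(L\|d\|^2)$. Condition (2.2) holds for $\alpha\le(1-\rho_1)\hat\alpha$. At $k=0$, condition (2.3) reads $\delta<\rho_2\alpha p$. If $\rho_2>1$, it holds for all $\alpha<(\rho_2-1)\hat\alpha$. If $\rho_2<1$, it implies $\alpha>(1-\rho_2)\hat\alpha$. In every case the accepted step of a leading iteration is at least $\min\{\alpha_\rho,c_0p/\|d\|^2\}$. Now (2.2) gives (2.5), and (2.1) gives (2.6).

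2. Let $\rho_2>1$. Part 1 shows that leading searches terminate. For $\ell<m$ and $k\ge1$, the strict inequality (2.3) holds at $\alpha=0$ because $x_k$ was accepted. Hence both conditions hold for all small $\alpha>0$. □

## 3. Upper bounds.

Assumption 2.1 is in force throughout this section. We put $W_0=1$ and $\epsilon_*=\min_{0\le\ell\le m}\epsilon_\ell$, and we write (1.2) as
$$\Gamma_j=1,\qquad\Gamma_\ell=W_\ell\sqrt{\Gamma_{\ell-1}}\quad(j<\ell\le m).\tag{3.1}$$
By induction $\Gamma_\ell\le W_\ell^2$. It follows that $\Gamma_\ell\ge\max\{\Gamma_{\ell-1},W_\ell\}$ for $\ell>j$. We also define
$$c=\max\left\{2,\ \frac{\beta^2}{\eta},\ \frac\beta\eta,\ \frac{\varpi^2\rho_2\alpha_\rho}{\rho_1},\ \frac{2\varpi\rho_2}{\kappa\rho_1},\ \frac{4L\rho_2}{\kappa^2\rho_1},\ \frac{\rho_2}{\kappa^2c_{\mathcal D}},\ \frac1{c_{\mathcal D}},\ \frac1{\rho_1c_0},\ \frac{\rho_2}{\kappa^2\rho_1\alpha_\rho}\right\}.$$
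This constant is independent of $m$, the caps, the tolerances, and $\mathcal S$. The number of iterations completed on the finest level is denoted by $T$.

**3.1. General nonconvex problems.** We begin with two bounds on the length of a direction. The first adapts the Cauchy–Schwarz argument of [13, Lemma 3.7], with the bound $\alpha\le\alpha_\rho$ taking the place of convexity. The second exploits the coarse stopping tolerances, as the trust region analysis of [7] does.

LEMMA 3.1. *Every iteration on level $\ell$ satisfies*
$$\|d\|^2\le c^{\ell+1}W_\ell\,p,\qquad s^2\le(\alpha_\rho/\rho_1)\,c^{\ell+1}W_\ell\,\delta,\tag{3.2}$$
$$\epsilon_*\|d\|\le c^{\ell+1}p.\tag{3.3}$$

*Proof.* The second inequality in (3.2) follows from the first, since $s^2\le\alpha_\rho\alpha\|d\|^2$ and $\alpha p\le\delta/\rho_1$. For direct iterations, the remaining claims follow from (2.1) and $\|g\|>\epsilon_*$.

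For a recursive iteration we use induction on $\ell$. The coarse call has at most $K_{\ell-1}$ iterations, so (2.4) gives
$$\|d\|^2\le\varpi^2K_{\ell-1}\sum_is_i^2\le\frac{\varpi^2\alpha_\rho}{\rho_1}c^{\ell}W_\ell D\le c^{\ell+1}W_\ell\,p .$$
Likewise $\epsilon_*s_i\le c^\ell\delta_i/\rho_1$, and hence $\epsilon_*\|d\|\le\varpi c^\ell D/\rho_1\le c^{\ell+1}p$. □

The next lemma bounds the angle between a direction and the negative gradient. The estimates in [13] keep only the first iteration of each coarse call. We keep all iterations made before the coarse gradient can have lost half of its norm.

LEMMA 3.2. *Every iteration on a level $\ell>j$ satisfies*
$$\|g\|\,\|d\|\le B_\ell\,p,\qquad B_\ell=c^{\ell+1}\sqrt{\Gamma_\ell}.\tag{3.4}$$

*Proof.* For a direct iteration, $\|g\|\|d\|\le(\beta/\eta)p$. We treat recursive iterations by induction on $\ell$.

1. Let $\ell=j+1$. The first coarse iteration is direct, so (2.4) and (2.6) give $\rho_2p\ge c_{\mathcal D}\kappa^2\|g\|^2$. Thus $\|g\|^2\le cp$. Multiplying by the first inequality in (3.2) proves (3.4), because $\Gamma_{j+1}=W_{j+1}$.

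2. Let $\ell\ge j+2$. By (2.2) and the induction hypothesis,
$$\delta_i\ge\rho_1\|g_i\|s_i/B_{\ell-1}.$$
If $s_0+\dots+s_{i-1}\le G/(2L)$, then $\|g_i\|\ge G/2$. The lengths $s_i$ of the steps with this property add up to at least $\min\{\Lambda,G/(2L)\}$. Therefore
$$\rho_2p\ge D\ge\frac{\rho_1G}{2B_{\ell-1}}\min\left\{\Lambda,\frac G{2L}\right\}.$$
If the minimum is $\Lambda$, then
$$\|g\|\|d\|\le\frac{\varpi}{\kappa}G\Lambda\le cB_{\ell-1}p\le B_\ell\,p.\tag{3.5}$$
Otherwise $\|g\|^2\le G^2/\kappa^2\le cB_{\ell-1}p$, and (3.2) yields
$$\|g\|^2\|d\|^2\le c^{2\ell+2}W_\ell\sqrt{\Gamma_{\ell-1}}\;p^2=B_\ell^2p^2.\qquad\square$$

LEMMA 3.3. *Every leading iteration on level $\ell$ satisfies $\epsilon_*^2\le c^{2\ell+3}\delta$. If $\ell\ge j$, it also satisfies*
$$\|g\|^2\le c^{2\ell+3}\,\Gamma_\ell\,\delta.\tag{3.6}$$

*Proof.* For direct iterations both claims follow from (2.6). This covers all leading iterations on levels $0$ and $j$, and so starts both inductions. Now consider a recursive leading iteration.

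If the second term attains the minimum in (2.5), then $p^2/\|d\|^2\le c\delta$. The claims then follow from (3.3) and (3.4).

Otherwise $\delta\ge\rho_1\alpha_\rho p\ge(\rho_1\alpha_\rho/\rho_2)\delta_0$, so $\delta_0\le c\kappa^2\delta$. The first coarse iteration is leading. By induction, $\epsilon_*^2\le c^{2\ell+1}\delta_0\le c^{2\ell+2}\delta$ and, when $\ell>j$,
$$\|g\|^2\le\kappa^{-2}c^{2\ell+1}\Gamma_{\ell-1}\delta_0\le c^{2\ell+2}\Gamma_\ell\,\delta.\qquad\square$$

We can now prove the complexity bound.

THEOREM 3.4. *Suppose Assumption 2.1 holds, $\rho_2\ne1$, and $\epsilon>0$. Then*
$$T\le c^{2m+3}\,\Delta\,\min\{\Gamma_m\epsilon^{-2},\ \epsilon_*^{-2}\},\tag{3.7}$$
*where $\epsilon_*^{-2}=\infty$ if $\epsilon_*=0$. If all line searches terminate, and in particular if $\rho_2>1$, Algorithm 1 returns a point with $\|\nabla f_m\|\le\epsilon$. If all caps equal $K$, then*
$$\Gamma_m=K^{\,2m-2-(j-1)2^{j+1-m}}.\tag{3.8}$$

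*Proof.* All iterations on the finest level are leading and have $\|g\|>\epsilon$. Their decreases add up to at most $\Delta$, so Lemma 3.3 gives (3.7). If the line searches terminate, each coarse call is finite, and the finest level can stop only in Step 1. For equal caps, $\Gamma_\ell=K^{e_\ell}$ with $e_j=0$ and $e_\ell=\ell+e_{\ell-1}/2$. The solution is $e_\ell=2\ell-2-(2j-2)2^{j-\ell}$. □

*Remark 3.5.* Let $\epsilon=0$ and $\rho_2>1$, and suppose that $\|\nabla f_m\|^2\ge\mu(f_m-\inf f_m)$ for some $\mu>0$. Then (3.6) gives linear convergence of the function values, and (3.2) gives R-linear convergence of the iterates. No convexity is needed on any level, whereas [13, Theorem 3.11] assumes uniform convexity on all of them.

**3.2. Convex coarse models and the proximity test.** Without smoothing, the exponent in (3.8) is $2m-2+2^{1-m}$. For convex coarse models it can be replaced by $m+1$, which is smaller when $m\ge3$.

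PROPOSITION 3.6. *If, in addition, $f_0,\dots,f_{m-1}$ are convex, then (3.7) also holds with $\bar KW_m$ in place of $\Gamma_m$, where $\bar K=\max_\ell K_\ell$.*

*Proof.* We show by induction that (3.4) holds on every level with $\bar KW_\ell$ in place of $\Gamma_\ell$. The proofs of Lemma 3.3 and Theorem 3.4 then apply. Only recursive iterations need attention.

A convex function with an $L$-Lipschitz gradient satisfies $\|\nabla\psi(y)-\nabla\psi(x)\|^2\le2L(\psi(y)-\psi(x)-\nabla\psi(x)^\top(y-x))$ [10, Theorem 2.1.5]. Hence
$$\|g_{i+1}-g_i\|^2\le2L\alpha_ip_i\le2L\delta_i/\rho_1.$$
If some $\|g_i\|<G/2$, the Cauchy–Schwarz inequality gives $G^2\le8L\bar KD/\rho_1$. Then $\|g\|^2\le2c\bar Kp$, and multiplying by (3.2) proves the claim. Otherwise $D\ge\rho_1G\Lambda/(2B_{\ell-1})$, and (3.5) applies. □

By (2.6), the single-level method makes at most $\Delta/(c_{\mathcal D}\epsilon^2)$ iterations. Presmoothing on the finest level would give twice this bound. The proximity test achieves the same leading term.

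THEOREM 3.7. *Under the hypotheses of Theorem 3.4, suppose that $\epsilon_x>0$. Put $Q=\max\{1,\alpha_\rho/\rho_1\}\,c^{2m+3}\Gamma_m$. Then*
$$T\le\frac{2\Delta}{c_{\mathcal D}\,\epsilon^2}+2+\frac{2(1+L)c_{\mathcal D}Q^2}{\epsilon_x^2}.$$
*The first term is independent of $m$ and the caps. The other terms are independent of $\epsilon$ and $\Delta$.*

*Proof.* 1. Call a finest level iteration productive if $\delta_k\ge c_{\mathcal D}\epsilon^2$. There are at most $\Delta/(c_{\mathcal D}\epsilon^2)$ such iterations, and they include all direct ones. An unproductive iteration is therefore recursive. If it has $s_k<\epsilon_x\|x_k\|$, then rule (d) makes the next iteration direct. There are at most $1+\Delta/(c_{\mathcal D}\epsilon^2)$ unproductive iterations of this kind.

2. Let $\mathcal B$ be the set of the remaining unproductive iterations, and suppose it is nonempty. By (3.2) and (3.6), every finest level iteration has $\max\{\|g_k\|^2,s_k^2\}\le Q\delta_k$. With $r=\epsilon\sqrt{c_{\mathcal D}Q}$, it follows that $\|g_k\|\le r$ and $\|x_k\|\le r/\epsilon_x$ for $k\in\mathcal B$. If $k'$ and $k''$ are the first and last elements of $\mathcal B$, then
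$$(|\mathcal B|-1)\frac{\epsilon^2}{Q}\le f_m(x_{k'})-f_m(x_{k''})\le r\,\frac{2r}{\epsilon_x}+\frac L2\left(\frac{2r}{\epsilon_x}\right)^2\le\frac{2(1+L)r^2}{\epsilon_x^2}.$$
Adding the three counts completes the proof. □

## 4. A matching lower bound.

Throughout this section,
$$\text{direct directions are } d=-g,\qquad\alpha_\rho=1,\qquad\tau\le\tfrac12,\qquad K_\ell\ge2.\tag{4.1}$$
The values $\rho_1\in(0,\frac12)$, $\rho_2\ge1-\rho_1$, and $\kappa\in(0,1)$ are arbitrary. We fix $\chi\in(0,1)$, depending only on $\rho_1$, such that
$$(1+\chi)\max\{2\rho_1,\,1-\rho_1\}<1,\qquad\text{and put}\qquad\omega=\frac{\chi}{3(1+\chi)}.\tag{4.2}$$

As in the single-level examples of [5], we design a run and then find functions that produce it. Until the proof of Theorem 4.4, all levels use the space $\mathbb R^{2^m}$, with $P_\ell=I$, $\epsilon=1$, and $\epsilon_x=\xi=0$.

**4.1. The coarse levels.** The construction follows the second case in part 2 of the proof of Lemma 3.2. The first step of a coarse call cancels most of the gradient, and on levels above $j$ it earns little decrease. The remaining steps travel far along directions on which the model is affine. The gradient that survives the first step is a small copy of the part that was cancelled, so every call on a given level behaves in the same way.

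We define positive vectors $a_\ell,u_\ell\in\mathbb R^{2^\ell}$, starting from $a_0=u_0=1$. They will describe a gradient and the negative of the resulting recursive direction. Given $a_\ell$ and $u_\ell$ with $\ell<m$, put
$$b_{\ell,k}=\begin{cases}a_\ell&\text{if }\ell\in\mathcal S\text{ and }k\text{ is even},\\u_\ell&\text{otherwise},\end{cases}\qquad0\le k<K_\ell.$$
For $\ell\le j$, let $\bar\alpha_\ell=1$. For $\ell>j$, let $\bar\alpha_\ell$ be the smallest of $1,\tau,\tau^2,\dots$ with $\bar\alpha_\ell\|u_\ell\|\ge\|a_\ell\|$. Then set
$$v_\ell=\bar\alpha_\ell b_{\ell,0},\qquad w_\ell=v_\ell+\sum_{k=1}^{K_\ell-1}b_{\ell,k},\qquad t_\ell=\left(\chi\,\frac{a_\ell^\top v_\ell}{a_\ell^\top w_\ell}\right)^{1/2},\tag{4.3}$$
$$a_{\ell+1}=(a_\ell,\ t_\ell a_\ell),\qquad u_{\ell+1}=(v_\ell,\ t_\ell w_\ell).\tag{4.4}$$

By induction, $\|w_\ell\|\ge\|v_\ell\|\ge\|a_\ell\|$ and hence $\|u_{\ell+1}\|\ge\|a_{\ell+1}\|$. Thus every $\bar\alpha_\ell$ is well defined. Also $t_\ell^2\le\chi$, so that $1\le\|a_\ell\|^2\le2^\ell$. Let $\gamma_\ell=t_0\cdots t_{\ell-1}\le1$ and $U_\ell$ be the last components of $a_\ell$ and $u_\ell$, respectively.

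There is a symmetric matrix $A_\ell$ with
$$A_\ell v_\ell=a_\ell,\qquad\|A_\ell\|\le1.$$
Indeed, take the Householder reflection (or the identity) that maps $v_\ell/\|v_\ell\|$ to $a_\ell/\|a_\ell\|$, and multiply it by $\|a_\ell\|/\|v_\ell\|$. Write $z\otimes a=(z_1a,z_2a,\dots)$ for the Kronecker product. For $\ell<m$, the objective on level $\ell$ is
$$q_\ell(x)=\tfrac12x^\top H_\ell x,\qquad H_\ell=I_{2^{m-\ell-1}}\otimes\begin{pmatrix}A_\ell&0\\0&0\end{pmatrix},\tag{4.5}$$
where each of the four blocks has order $2^\ell$.

LEMMA 4.1. *Let $\ell<m$, and let $z\in\mathbb R^{2^{m-\ell-1}}$ satisfy $\|z\|\gamma_{\ell+1}>\max_{i\le\ell}\epsilon_i$. Then for every $x$, the call $MLS(\ell,x,z\otimes a_{\ell+1})$ terminates and returns $x-z\otimes u_{\ell+1}$.*

*Proof.* We use induction on $\ell$ and drop the subscript $\ell$ from $a,u,v,w,t,H$.

1. Let $z'=z\otimes(1,t)$ and $z''=z\otimes(0,t)$. The initial gradient is $z'\otimes a$, and
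$$\|z'\|\gamma_\ell\ge\|z''\|\gamma_\ell=\|z\|\gamma_{\ell+1}.$$
Suppose that iteration $k$ has gradient $\hat z\otimes a$ with $\hat z\in\{z',z''\}$. Since $\|a\|\ge1\ge\gamma_\ell$, neither the tolerance in Step 1 nor rule (b) applies. The iteration is direct exactly when rule (a) or (c) requires it. If it is recursive, the induction hypothesis applies to its call. In both cases its direction is $-\hat z\otimes b_{\ell,k}$; for $\ell=0$, recall that $u_0=a_0$.

2. Put $\mu=\|z\|^2a^\top v$. In the first iteration, the trial step size $\sigma\bar\alpha_\ell$ gives the displacement $y=-\sigma z\otimes(v,tv)$, for which
$$-g_0^\top y=\sigma(1+t^2)\mu,\qquad y^\top Hy=\sigma^2\mu.$$
Thus (2.2) holds if and only if $\sigma\le2(1-\rho_1)(1+t^2)$. By (4.2), this threshold lies in $(1,2)$. All trials before $\bar\alpha_\ell$ have $\sigma\ge1/\tau\ge2$ and are rejected, while $\sigma=1$ satisfies (2.2). The gradient at this trial point is $z\otimes(a-A_\ell v,\,ta)=z''\otimes a$.

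3. The directions $-z''\otimes b_{\ell,k}$ lie in the null space of $H$. Along them the unit step satisfies (2.2) and leaves the gradient unchanged.

4. It remains to check (2.3) at the points described in parts 2 and 3. Their displacements from $x$ have the form $y=-z\otimes(v,tw')$ with $v\le w'\le w$. By (4.3),
$$y^\top Hy=\mu,\qquad0<-g_0^\top y\le(1+\chi)\mu.$$
Condition (2.3) is equivalent to $y^\top Hy>2(1-\rho_2)(-g_0^\top y)$. It holds because $1-\rho_2\le\rho_1$ and $2\rho_1(1+\chi)<1$. The call therefore makes $K_\ell$ iterations, with total displacement $-z\otimes(v,tw)$. □

We next show that the nested radical (1.2) governs these vectors. Let $\pi_\ell=a_\ell^\top u_\ell$.

LEMMA 4.2. *We have $\pi_m\le2^m$, $\gamma_mU_m\le\pi_m/2$, and*
$$\gamma_m^2\ge\frac{\omega^m}{\Gamma_m},\qquad\frac{\pi_m^2}{U_m^2}\le\frac4{\tau^2}\left(\frac{18}{\omega^2}\right)^m\frac1{\Gamma_m}.\tag{4.6}$$

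*Proof.* 1. Since $\bar\alpha_\ell=1$ for $\ell\le j$, induction gives $u_\ell\ge a_\ell$ for $\ell\le j+1$. Hence $b_{\ell,k}\le u_\ell$ for all $\ell$ and $k$. Equality holds for the $\lfloor K_\ell/2\rfloor\ge K_\ell/3$ odd indices $k$. Therefore
$$(K_\ell/3)\,u_\ell\le w_\ell\le K_\ell u_\ell.\tag{4.7}$$
By (4.4), it follows that $u_\ell\le W_\ell a_\ell$ and $U_\ell/\gamma_\ell\ge3^{-\ell}W_\ell$.

2. From (4.3),
$$\pi_{\ell+1}=(1+\chi)\,a_\ell^\top v_\ell=\frac{1+\chi}{\chi}\,t_\ell^2\,a_\ell^\top w_\ell.\tag{4.8}$$
In particular, $\pi_\ell\le2^\ell$. Let $\theta_\ell=\gamma_\ell U_\ell/\pi_\ell$, so that $\theta_0=1$, and let $w_\ell^{\rm last}$ be the last component of $w_\ell$. Then
$$\theta_{\ell+1}=\frac\chi{1+\chi}\cdot\frac{\gamma_\ell w_\ell^{\rm last}}{a_\ell^\top w_\ell}.$$
This is at most $1/2$, and by (4.7) it is at least $\omega\theta_\ell$. Hence $\theta_\ell\ge\omega^\ell$. Together with part 1, this gives
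$$(\omega/3)^\ell\,W_\ell\pi_\ell\le U_\ell^2\le\|u_\ell\|^2\le W_\ell\pi_\ell,\qquad\gamma_\ell^2\ge\omega^\ell\pi_\ell/W_\ell.\tag{4.9}$$

3. Put $\lambda_\ell=\Gamma_\ell\pi_\ell/W_\ell$ and $\bar\lambda=4\tau^{-2}(6/\omega)^m$. Then $\lambda_{j+1}=\pi_{j+1}\in[1,2^m]\subset[1,\bar\lambda]$. For $j<\ell<m$, equations (3.1) and (4.8) and the choice of $\bar\alpha_\ell$ give
$$\lambda_{\ell+1}=(1+\chi)\sqrt{\Gamma_\ell}\,\bar\alpha_\ell\pi_\ell,\qquad\frac1{\|u_\ell\|}\le\bar\alpha_\ell\le\frac{2^{\ell/2}}{\tau\|u_\ell\|}.$$
By (4.9), $\sqrt{\lambda_\ell}\le\lambda_{\ell+1}\le\sqrt{\bar\lambda\lambda_\ell}$. Consequently $1\le\lambda_m\le\bar\lambda$. Substituting $\pi_m/W_m=\lambda_m/\Gamma_m$ in (4.9) proves (4.6). □

**4.2. The finest level.** To turn one poor direction into a long run, we make the last coordinate oscillate, much as in the classical zigzag of steepest descent [1].

LEMMA 4.3. *Let $\Delta\ge2^{m+2}$. There are a convex function $q_m\ge0$ with $q_m(0)=0$ and a 2-Lipschitz gradient, and a point $x_0$ with $q_m(x_0)=\Delta$, that have the following property. If $\max_{\ell<m}\epsilon_\ell<\gamma_m$, then Algorithm 1, applied to $q_0,\dots,q_m$ from $x_0$, completes at least $\tau U_m^2\Delta/(8\pi_m^2)$ iterations on the finest level.*

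*Proof.* Write $a_m=(a',\gamma)$, $u_m=(u',U)$, $x=(x',\zeta)$, and $\pi=\pi_m$. By Lemma 4.2, $\pi':=a'^\top u'$ lies in $[\pi/2,\pi)$. Let $\varphi(t)=t^2/2$ for $|t|\le1$ and $\varphi(t)=|t|-\frac12$ otherwise. For a vector $a\neq0$, define
$$\Phi_a(y)=\|a\|^2\varphi(a^\top y/\|a\|^2).$$
This function is convex and has a 1-Lipschitz gradient. It equals $a^\top y-\|a\|^2/2$ on the half-space $a^\top y\ge\|a\|^2$, which we call its affine region. We first describe the iterations under the proviso that the iterates stay in this region.

1. Suppose $U^2<4\pi$. Take $q_m=\Phi_{a_m}$. The gradient is $a_m$, whose norm exceeds $\epsilon=1$. By Lemma 4.1 the direction is $-u_m$. The unit step is accepted, and each iteration has decrease $\delta=\pi<4\pi^2/U^2$.

2. Suppose $U^2\ge4\pi$. Let $\bar\alpha$ be the smallest of $1,\tau,\tau^2,\dots$ with $\bar\alpha\ge4\pi/U^2$. Put $r=\bar\alpha U/2$ and
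$$q_m(x)=\Phi_{a'}(x')+\frac{\gamma}{2r}\zeta^2+\frac12(|\zeta|-r)_+^2.$$
Since $\gamma/r\le\gamma U/(2\pi)\le\frac14$, the gradient is 2-Lipschitz.

At $\zeta=r$, the gradient is $a_m$ and the direction is $-u_m$. A trial step size $\alpha\ge2\bar\alpha$ leads to $|\zeta|-r=(\alpha-\bar\alpha)U\ge\alpha U/2$. The terms in $\zeta$ then increase by at least $\alpha^2U^2/8\ge\alpha\pi$, while $\Phi_{a'}$ decreases by at most $\alpha\pi'$. Such a trial is rejected. The step size $\bar\alpha$ leads to $\zeta=-r$, with decrease $\delta=\bar\alpha\pi'\ge\rho_1\bar\alpha\pi$, and is accepted.

Reversing the sign of $\zeta$ is an orthogonal map that preserves $q_m$. It also preserves every $q_\ell$ with $\ell<m$, because the last row and column of $H_\ell$ vanish. Hence the iteration at $\zeta=-r$ is the mirror image of the one just described. Every iteration has the same decrease $\delta\le4\pi^2/(\tau U^2)$.

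3. In both cases $\delta\le\pi\le2^m$. On the boundary of the affine region, with $|\zeta|=r$ in the second case, the value of $q_m$ is at most $\|a_m\|^2/2+\pi/8\le2^m$. Choose $x_0$ in this region with $q_m(x_0)=\Delta$, and with $\zeta=r$ in the second case. For $k\le\lceil\Delta/(2\delta)\rceil$ we have $\Delta-k\delta\ge\Delta/2-\delta\ge2^m$. The proviso therefore holds for at least $\Delta/(2\delta)$ iterations. □

Finally, we realize all of the $q_\ell$ as parts of one functional.

THEOREM 4.4. *Assume (4.1). There are an absolute constant $L$ and a constant $C=C(\rho_1,\tau)$ with the following property. Let $m\ge1$, the caps, $\mathcal S$, $\epsilon>0$, and $\Delta\ge2^{m+2}\epsilon^2$ be given. Then there exist subspaces $\mathcal V_0\subset\cdots\subset\mathcal V_m=\mathbb R^{2^m+m}$, a function $\mathcal F\ge0$ on $\mathcal V_m$, and a starting point at which $\mathcal F=\Delta$, such that:*

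1. *$\nabla\mathcal F$ is $L$-Lipschitz and $\mathcal F$ grows quadratically at infinity, so every shifted model has bounded level sets.*
2. *Let $f_\ell=\mathcal F|_{\mathcal V_\ell}$ and let $P_\ell$ be the inclusion. Suppose that $\epsilon_\ell\le C^{-m}\epsilon/\sqrt{\Gamma_m}$ for all $\ell<m$, and that $\epsilon_x$ and $\xi$ are zero or sufficiently small, depending on the instance. Then Algorithm 1 completes*
$$T\ge C^{-m}\,\Gamma_m\,\Delta\,\epsilon^{-2}\tag{4.10}$$
*iterations on the finest level.*

*Proof.* 1. Replacing $\mathcal F(y)$ by $\epsilon^2\mathcal F(y/\epsilon)$ multiplies iterates and gradients by $\epsilon$ and preserves $L$ and the step sizes. We may therefore take $\epsilon=1$. If $C$ is large enough, (4.6) shows that the coarse tolerances are below $\gamma_m$ and that the count in Lemma 4.3 is at least the right-hand side of (4.10). Choose $M$ larger than the norms of the finitely many iterates and trial points, on all levels, in that part of the run.

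2. Write points of $\mathcal V_m$ as $y=(x,z)\in\mathbb R^{2^m}\times\mathbb R^m$, and let $\mathcal V_\ell=\{z_{\ell+1}=\dots=z_m=0\}$. Let $o_\ell\in\mathcal V_\ell$ be the point with $x=0$ and $z_1=\dots=z_\ell=5M$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. Put $\hat q_m=q_m$ and $\hat q_\ell=q_\ell+2M^2$ for $\ell<m$, and define
$$\mathcal F(y)=\sum_{\ell=0}^m\vartheta\!\left(\frac{\|y-o_\ell\|^2}{M^2}\right)\hat q_\ell(x)+\frac12\Big(\|y\|-(5\sqrt m+3)M\Big)_+^2.$$

The $m+2$ terms have disjoint supports. On the support of the $\ell$th summand, $\|x\|\le2M$. There $0\le\hat q_\ell\le4M^2$, $\|\nabla\hat q_\ell\|\le4M$, and $\nabla\hat q_\ell$ is 2-Lipschitz. The first and second derivatives of the cutoff are $O(M^{-1})$ and $O(M^{-2})$, with absolute constants. The last term is half the squared distance to a ball and has a 1-Lipschitz gradient. Thus $\mathcal F\ge0$, and the first assertion holds.

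3. Within distance $M$ of $o_\ell$ we have $\mathcal F(y)=\hat q_\ell(x)$, and the gradient has no $z$ component. The restriction $R_\ell$ deletes $z_\ell$. It maps $o_\ell+(x,0)$ to $o_{\ell-1}+(x,0)$ and preserves such gradients. Start Algorithm 1 at $o_m+(x_0,0)$ with $\epsilon_x=\xi=0$. By induction over its operations, every point that it examines on level $\ell$ is $o_\ell+(x,0)$, where $x$ is the corresponding point in the run of Lemma 4.3. All tests have the same outcomes, which proves (4.10).

4. This part of the run involves finitely many step sizes, all positive. Moreover, $x_k\ne\tilde x$ in rule (d), because $\psi$ decreases strictly. Sufficiently small positive values of $\xi$ and $\epsilon_x$ therefore change nothing. □

*Remark 4.5.* If all coarse tolerances equal $C^{-m}\epsilon/\sqrt{\Gamma_m}$, then (4.10) reads $T\ge C^{-3m}\Delta\epsilon_*^{-2}$. At these tolerances both terms of the minimum in (3.7) are attained, up to factors exponential in $m$.

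## 5. Discussion.

The doubly exponential power of the gradient norm in [13] comes from the proof and not from the method. The true power is 2, and the cost of the recursion appears in the constant. Under the hypotheses of Theorems 3.4 and 4.4, that constant is the nested radical $\Gamma_m$, up to factors $C^m$. With equal caps and no smoothing, it equals $K$, $K^{5/2}$, $K^{17/4}$, and $K^{49/8}$ for one to four coarse levels. Presmoothing on level $m-1$ reduces it to $K^m$. For presmoothing on a fixed level $j$, the saving in the exponent is halved by each unsmoothed level added above it.

Two features of the implementation in [13] protect it from this worst case. Its tolerances $\epsilon_\ell=5^{\ell-m}\epsilon$ make (3.7) independent of the caps, and its proximity test gives the bound of Theorem 3.7.

Our results have three limitations. They count iterations on the finest level and not total work. They do not determine the best base $C$, or the exact complexity for coarse tolerances larger than those in Theorem 4.4. Finally, the functional in section 4 is built so that its discretizations have very different curvature. It shows what the general assumptions allow, and better bounds may hold for discretized elliptic problems.

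## REFERENCES

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] R. Baraldi, M. Hintermüller, and Q. Wang, *A multilevel proximal trust-region method for nonsmooth optimization with applications*, arXiv:2512.00538, 2025.

[3] A. Borzì, *On the convergence of the MG/OPT method*, PAMM, 5 (2005), pp. 735–736.

[4] H. Calandra, S. Gratton, E. Riccietti, and X. Vasseur, *On high-order multilevel optimization strategies*, SIAM J. Optim., 31 (2021), pp. 307–330.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[6] S. Gratton, A. Kopaničáková, and Ph. L. Toint, *Multilevel objective-function-free optimization with an application to neural networks training*, arXiv:2302.07049, 2023.

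[7] S. Gratton, A. Sartenaer, and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008), pp. 414–444.

[8] C. P. Ho, M. Kočvara, and P. Parpas, *Newton-type multilevel optimization method*, Optim. Methods Softw., 37 (2022), pp. 45–78.

[9] S. G. Nash, *A multigrid approach to discretized optimization problems*, Optim. Methods Softw., 14 (2000), pp. 99–116.

[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[11] M. Porcelli, E. Riccietti, and M. Sutti, *RMAR1: A Riemannian multilevel adaptive regularization method with application to fixed-rank problems*, arXiv:2611.39016, 2026.

[12] F. Vanmaele, Y. Elshiaty, and S. Petra, *Multilevel optimization: Geometric coarse models and convergence analysis*, arXiv:2505.11104, 2025.

[13] Z. Wen and D. Goldfarb, *A line search multigrid method for large-scale nonlinear optimization*, SIAM J. Optim., 20 (2009), pp. 1478–1503.
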